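# Functions of Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse of a nonsingular sufficient matrix is sufficient, and so is the adjugate of a sufficient matrix of corank one. We ask which other functions of a sufficient matrix are sufficient. Let $\Lambda\subset\mathbb C\setminus(-\infty,0)$ be closed under conjugation, and let its positive elements have a limit point in $(0,\infty)$. Let $f$ be any function on $\Lambda$ that commutes with conjugation. We prove that $f(A)$ is sufficient for all diagonalizable sufficient $A$, of all orders, with spectrum in $\Lambda$, exactly when $f$ is linear fractional with nonnegative coefficients, or is nonnegative and constant off the origin. Nonnegativity of the principal minors of orders one and two of $f(A)$ already forces these forms. If $0\notin\Lambda$, nonnegativity of the diagonal alone characterizes the sums of a Stieltjes function and a complete Bernstein function. For functions with $f(0)=0$ on an arbitrary subset of $[0,\infty)$, finite or infinite, the $4\times4$ matrices of rank at most three decide the question.

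## 1. INTRODUCTION

Write $x*y$ for the componentwise product of two vectors. A matrix $A\in\mathbb R^{n\times n}$ is *column sufficient* if

$$x*(Ax)\le 0\quad\Rightarrow\quad x*(Ax)=0 .$$

It is *row sufficient* if $A^T$ is column sufficient, and *sufficient* if it has both properties. Cottle, Pang, and Venkateswaran [5] introduced these classes to describe the solvability of linear complementarity problems and the convexity of their solution sets.

Väliaho's criteria for sufficiency [15] involve two matrices besides $A$. One is $A^{-1}$, which is sufficient when $A$ is [3]. The other arises when $A$ has rank $n-1$: the last step of his test examines the rank one matrix formed from the null vectors of $A$. As a by-product he finds that $\operatorname{adj}A$ is sufficient, with the roles of rows and columns interchanged [15, Theorem 5.1 and Corollary 5.1]. This matrix is a positive multiple of $f(A)$, where $f(0)=1$ and $f=0$ elsewhere. So even a discontinuous function can preserve sufficiency, and we ask for all the functions that do.

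Such questions have been studied for Stieltjes matrices [11], M-matrices [1], and nonnegative matrices [2]. See [8] for the action of Pick functions on several positivity classes. The closest work is that of Xie [17] on P-matrices. He shows that a nonzero complete Bernstein function preserves the P-matrices of all orders only if it is $a+bz$ or $a+cz/(z+s)$. For such functions vanishing at zero, he shows that any one order $n\ge4$ gives the same conclusion. These results assume the integral representation of a complete Bernstein function. We make no regularity assumption on $f$, we allow the spectrum to be confined to a small set, and we treat the singular matrices and the row and column classes. Xie's two classifications follow from Corollaries 4.1 and 5.1 below.

Section 2 contains the preliminaries. In Section 3 we exhibit the functions that preserve sufficiency and extend Väliaho's result on the adjugate to every rank. We also construct test matrices with prescribed eigenvalues. In Section 4 the positive elements of the spectral set are assumed to have a limit point in $(0,\infty)$. There we determine the functions that keep the diagonal nonnegative on nonsingular matrices (Theorem 4.1), and then the functions that preserve sufficiency (Theorem 4.2). In Section 5 we take $f(0)=0$ and allow any set of nonnegative eigenvalues. In rank at most two, the condition is that $f(z)$ be nondecreasing and $f(z)/z$ nonincreasing (Theorem 5.1). In rank three and order four, only the functions of Section 3 remain (Theorem 5.2).

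## 2. PRELIMINARIES

We put $N=\{1,\dots,n\}$, write $A_{RS}$ for the submatrix of $A$ with rows $R$ and columns $S$, and let $e_1$ be the first unit vector. The determinant of an empty matrix is $1$. A matrix has *simple spectrum* if its eigenvalues are distinct. The interval $[0,\infty]$ is compact, and rational functions are evaluated at $\infty$ by taking limits.

The matrices whose principal minors are all positive (nonnegative) form the class $\mathbf P$ ($\mathbf P_0$). We use the following facts from [4].

- $A\in\mathbf P$ if and only if $x*(Ax)$ has a positive component for every $x\neq0$.
- $\mathbf P$ is closed under inversion.
- $A\in\mathbf P_0$ if and only if $A+tI\in\mathbf P$ for all $t>0$.
- P-matrices are sufficient, and row or column sufficient matrices belong to $\mathbf P_0$.

In particular, the nonzero eigenvalues of a $\mathbf P_0$-matrix lie in $\Omega:=\mathbb C\setminus(-\infty,0]$.

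A matrix is *$\mathbf P_0$ of order two* if its principal minors of orders one and two are nonnegative. A *singular $\mathbf P_1$-matrix* has order $n\ge2$, determinant zero, and all other principal minors positive. Its adjugate has rank one and positive diagonal. Hence the adjugate equals $xy^T$, where the null vectors $x$ and $y$ have no zero components.

**THEOREM 2.1** [15, Theorems 4.3, 4.7, and 4.9].

(i) *Let $A\in\mathbf P_0$ have order $n\ge2$ and not be column sufficient, and let all its proper principal submatrices be column sufficient. Then some $A_{RR}$ is singular while the columns $i\in R$ of $A$ are linearly independent.*

(ii) *A singular $3\times3$ matrix with nonnegative diagonal and positive $2\times2$ principal minors is sufficient.*

The next lemma is the known fact that adequate matrices [7] are sufficient [5]. It applies in particular to singular $\mathbf P_1$-matrices.

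**LEMMA 2.1.** *Let $A\in\mathbf P_0$. If the columns (rows) $i\in R$ of $A$ are linearly dependent whenever $A_{RR}$ is singular, then $A$ is column (row) sufficient.*

*Proof.* The hypothesis passes to principal submatrices. A minimal counterexample would contradict Theorem 2.1(i). ■

**LEMMA 2.2.** *Every P-matrix (singular $\mathbf P_1$-matrix) is a limit of P-matrices (singular $\mathbf P_1$-matrices) with simple spectrum.*

*Proof.* As in [6], let $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$ and let $m_k$ be the leading principal minors of $A$. As $\varepsilon\to0$, the nonzero eigenvalues of $DA$ are asymptotic to $\varepsilon^{k-1}m_k/m_{k-1}$, $k=1,\dots,\operatorname{rank}A$. So the discriminant of the characteristic polynomial of $DA$ is a nonzero polynomial in the entries of a general diagonal matrix $D$. It is therefore nonzero for some $D$ arbitrarily near $I$. ■

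**THEOREM 2.2** (Pólya [12]). *If a real polynomial $q$ is positive on $[0,\infty)$ and $\omega>0$, then all coefficients of $(t+\omega)^lq(t)$, up to its degree, are positive for all large $l$.*

Throughout, $\Lambda\subset\Omega\cup\{0\}$ is closed under conjugation, and $f:\Lambda\to\mathbb C$ satisfies $f(\bar z)=\overline{f(z)}$. We call $\Lambda$ *rich* if $\Lambda\cap(0,\infty)$ has a limit point $\omega\in(0,\infty)$. For a diagonalizable real matrix $A$ with spectrum in $\Lambda$, the spectral projections $E_\lambda$ and the real matrix $f(A)$ are given by

$$(A+tI)^{-1}=\sum_\lambda\frac{E_\lambda}{t+\lambda},\qquad f(A)=\sum_\lambda f(\lambda)E_\lambda. \tag{2.1}$$

We say that $f$ *preserves* a class if $f(A)$ belongs to it for every diagonalizable $A$ in the class, of any order, with spectrum in $\Lambda$.

## 3. BASIC THEORY

We begin with two families of functions that preserve sufficiency.

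**THEOREM 3.1.** *Let $a,b,c,d\ge0$, and let $cA+dI$ be nonsingular. If $A$ is (row, column) sufficient, then so is $F=(aA+bI)(cA+dI)^{-1}$. If $A\in\mathbf P$ and $a+b>0$, then $F\in\mathbf P$.*

*Proof.* (The column sufficient case.) Write $x=(cA+dI)w$ and $y=Aw$. Then

$$x*(Fx)=ac\;y*y+bd\;w*w+(ad+bc)\,w*y .$$

Suppose that this vector is $\le0$. Either $ad+bc=0$, or $w*y\le0$ and hence $w*y=0$. In both cases the last term vanishes, and the other two are nonnegative. So $x*(Fx)=0$.

If $A\in\mathbf P$ and $x\ne0$, then $w_iy_i>0$ for some $i$. For this $i$ we have $(cy_i+dw_i)(ay_i+bw_i)>0$. ■

**THEOREM 3.2.** *Let $A$ be column (row) sufficient. Then $\mathbb R^n=\ker A\oplus\operatorname{range}A$. If $E_0$ is the projection onto $\ker A$ along $\operatorname{range}A$, then $I-E_0$ is column (row) sufficient and $E_0$ is row (column) sufficient.*

*Proof.* (The column sufficient case.) We first show:

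$(*)$ If $w\in\operatorname{range}A$, $k\in\ker A$, and $k_iw_i<0$ whenever $w_i\ne0$, then $w=0$.

Let $w=Az$ and $x=z+\tau k$, with $\tau$ large. Then $x*(Ax)=x*w$ is negative on the support of $w$ and zero elsewhere. So that support is empty.

Taking $k=-w$ in $(*)$ gives the direct sum. Next suppose that $x*((I-E_0)x)\le0$. Then $(*)$ applies to $w=(I-E_0)x$ and $k=x-w$, so $w=0$. Thus $I-E_0$ is column sufficient.

The matrix $E_0=\lim_{t\downarrow0}t(A+tI)^{-1}$ belongs to $\mathbf P_0$, and we apply Lemma 2.1 to it. Suppose that $(E_0)_{RR}$ is singular and that the rows $i\in R$ of $E_0$ are independent. Choose $x\neq0$, supported in $R$, such that $k=E_0x$ vanishes on $R$. Put $w=x-k$, so that $k_i=-w_i$ for $i\notin R$. By the independence of the rows, some $k'\in\ker A$ has $k'_R=-w_R$. For small $\varepsilon>0$, the vectors $w$ and $k+\varepsilon k'$ satisfy the hypothesis of $(*)$. Hence $w=0$. Then $x=k$ vanishes both on and off $R$, a contradiction. ■

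The direct sum also follows from [15, Theorem 3.4]; see [10, Section 7.3] for recent work on the zero eigenspace. In rank $n-1$, the assertion on $E_0$ is [15, Corollary 5.1].

For the converse results we need test matrices. The following lemma adjoins a companion matrix to $A$, as in the state space realization of a rational function. Compare Kellogg's construction of P-matrices with a given characteristic polynomial [9].

**LEMMA 3.1.** *Let $A\in\mathbb R^{n\times n}$, let $u,v\in\mathbb R^n$, and let $J$ be an open interval. Let $q(t)=\sum_{k=0}^mq_kt^{m-k}$ and $r(t)=\sum_{k=0}^mr_kt^{m-k}$, where $m\ge1$, $q_0=1$, and $q_k>0$, $r_k/q_k\in J$ for all $k$. Then there are a P-matrix $M$ of order $m$ and a vector $c$ such that*

$$B=\begin{bmatrix}A+r_0uv^T&uc^T\\ e_1v^T&M\end{bmatrix}$$

*has the following properties.*

(i) *$\det(M+tI)=q(t)$, and the Schur complement of $M+tI$ in $B+tI$ is $A+\dfrac{r(t)}{q(t)}uv^T+tI$.*

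(ii) *Each principal minor $\det B_{RR}$ is a positive multiple of the principal minor of $A+suv^T$ with index set $R\cap N$, for some $s\in J$.*

*Proof.* For small $\delta>0$, the coefficients $\tilde q_k,\tilde r_k$ of $q(t-\delta)$ and $r(t-\delta)$ satisfy the same hypotheses. Let $M_0$ have first row $(\tilde q_1,\dots,\tilde q_m)$, entries $-1$ on the subdiagonal, and zeros elsewhere. Put $c_k=r_0\tilde q_k-\tilde r_k$.

Let $D=\operatorname{diag}(d_1,\dots,d_m)$ with $d_j>0$, and put $\pi_k=d_{k+1}\cdots d_m$ for $0\le k\le m$. Then

$$(M_0+D)(\pi_1,\dots,\pi_m)^T=\Bigl(\sum_{k=0}^m\tilde q_k\pi_k\Bigr)e_1 .$$

Since $\pi_m=1$ and the $(1,m)$ cofactor of $M_0+D$ is $1$, it follows that

$$\det(M_0+D)=\sum_{k=0}^m\tilde q_k\pi_k,\qquad r_0-c^T(M_0+D)^{-1}e_1=\frac{\sum_k\tilde r_k\pi_k}{\sum_k\tilde q_k\pi_k}. \tag{3.1}$$

The first formula shows that $M_0\in\mathbf P_0$. So $M:=M_0+\delta I$ is a P-matrix. Taking $D=(t+\delta)I$ proves (i).

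For $S\subset\{1,\dots,m\}$, take $d_j=\delta$ for $j\in S$ and let the other $d_j$ tend to infinity. The second formula shows that

$$s:=r_0-c_S^TM_{SS}^{-1}(e_1)_S$$

lies between the least and the greatest of the ratios $\tilde r_k/\tilde q_k$. Thus $s\in J$, and (ii) follows from Schur's determinantal formula. ■

We use the lemma to move all nonzero eigenvalues into $\Lambda$ while hardly changing the resolvent. The polynomial identity in the proof is borrowed from the parametrization of stabilizing controllers [16].

**THEOREM 3.3.** *Let $\Lambda$ be rich and $\varepsilon>0$. Let $A\in\mathbb R^{n\times n}$ be a P-matrix or a singular $\mathbf P_1$-matrix, with simple spectrum. Then there is a sufficient matrix $B$ of larger order, with simple spectrum and with all nonzero eigenvalues in $\Lambda\cap(0,\infty)$, such that*

$$\bigl\|[(B+tI)^{-1}]_{NN}-(A+tI)^{-1}\bigr\|\le\frac{\varepsilon}{(1+t)^2},\qquad t>0. \tag{3.2}$$

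*If $A$ is a P-matrix, so is $B$.*

*Proof.* Let $p(t)=\prod(t+\lambda)$, the product being over the $k$ nonzero eigenvalues of $A$. This polynomial is positive on $[0,\infty)$. For these eigenvalues choose right and left eigenvectors with $y_\lambda^Tx_\lambda=1$, conjugate for conjugate $\lambda$. The real vectors $u=\sum x_\lambda/p'(-\lambda)$ and $v=\sum y_\lambda$ satisfy

$$u\in\operatorname{range}A,\qquad v\in\operatorname{range}A^T,\qquad v^T(A+tI)^{-1}u=1/p(t).$$

Let $J=(-\delta,\delta)$, with $\delta$ small. For $s\in J$, the matrix $A+suv^T$ is of the same kind as $A$ and has the same left and right null vectors.

We next choose $q$ and $r$. Put $\tau=1/(t+\omega)\in[0,1/\omega]$. Then $\tau^kp(t)$ is a polynomial $G(\tau)$, positive on this interval, with $G(0)=1$. Choose real polynomials $Q_0,R_0$ with $GQ_0+\tau^kR_0=1$. For any real polynomial $W$, the pair

$$Q=Q_0+\tau^kW,\qquad R=R_0-GW$$

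satisfies the same identity, and $Q(0)=1$. Let $W$ approximate $R_0/G$ uniformly on $[0,1/\omega]$. Then $R$ is near $0$ and $Q$ is near $1/G$, so we can arrange that $|R|<\delta Q$ on the interval.

For large $m\geq k$, both $q=(t+\omega)^mQ(\tau)$ and $r=(t+\omega)^mR(\tau)$ are polynomials in $t$. The first is monic of degree $m$, and

$$pq+r=(t+\omega)^{m+k}.$$

By Theorem 2.2 we may take $m$ so large that all $m+1$ coefficients of $\delta q+r$ and of $\delta q-r$ are positive.

Choose distinct positive $\lambda_1,\dots,\lambda_{m+k}\in\Lambda$ near $\omega$. Divide $\prod(t+\lambda_j)-(t+\omega)^{m+k}$ by $p$, and add the quotient to $q$ and the remainder to $r$. These changes are small and leave the coefficients of $t^m$ unchanged. So the positivity persists, and now $pq+r=\prod(t+\lambda_j)$.

Let $B$ be given by Lemma 3.1. By (i),

$$\det(B+tI)=q\,\det(A+tI)\Bigl(1+\frac r{pq}\Bigr)=t^{n-k}\prod_j(t+\lambda_j).$$

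If $A\in\mathbf P$, then $B\in\mathbf P$ by (ii). Otherwise the principal minors of $B$ are positive, except that those whose index set contains $N$ vanish. The null vectors of $A$, extended by zeros, are null vectors of $B$. So $B$ is sufficient by Lemma 2.1.

Finally, with $h=r/q$, the matrix in (3.2) equals

$$-\frac{h(t)}{1+h(t)/p(t)}\,(A+tI)^{-1}uv^T(A+tI)^{-1}.$$

Here $|h(t)|<\delta$. Both $(1+t)(A+tI)^{-1}u$ and $(1+t)v^T(A+tI)^{-1}$ are bounded for $t>0$. So (3.2) holds if $\delta$ is small enough. ■

Our last construction multiplies the first row and the first column of a singular matrix by functions of $t$. Let

$$\alpha(t)=\alpha_1+\frac{\alpha_0}{t+\eta},\qquad\beta(t)=\beta_1+\frac{\beta_0}{t+\zeta},$$

where $\eta,\zeta>0$, $\alpha_0\beta_0\ne0$, and $\alpha,\beta$ are positive on $[0,\infty]$. Put $\Delta(t)=\operatorname{diag}(\alpha(t),1,\dots,1)$ and $\Gamma(t)=\operatorname{diag}(\beta(t),1,\dots,1)$. For $C,Z\in\mathbb R^{n\times n}$ define

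$$B(Z)=\begin{bmatrix}\Delta(\infty)C\,\Gamma(\infty)+Z&-\alpha_0e_1&-\beta_0\Delta(\infty)Ce_1\\ e_1^TC\,\Gamma(\infty)&\eta&-\beta_0c_{11}\\ e_1^T&0&\zeta\end{bmatrix}. \tag{3.3}$$

**LEMMA 3.2.** *Let $C$ be a singular $\mathbf P_1$-matrix.*

(i) *The Schur complement of the trailing $2\times2$ block of $B(0)+tI$ is $\Delta(t)C\,\Gamma(t)+tI$.*

(ii) *The four principal minors of $B(0)$ whose index sets contain $N$ vanish, and the others are positive. The differentials of these four minors of $B(Z)$ at $Z=0$ are linearly independent.*

(iii) *$B(0)$ is a limit of singular $\mathbf P_1$-matrices.*

*Proof.* (i): Eliminate index $n+2$ and then index $n+1$.

(ii): Let $S\subset\{n+1,n+2\}$. The same elimination shows that the Schur complement of $B_{SS}$ in $B(Z)_{N\cup S,N\cup S}$ is $\Delta(t_1)C\,\Gamma(t_2)+Z$. Here $t_1=0$ if $n+1\in S$ and $t_1=\infty$ otherwise, and $t_2$ depends in the same way on $n+2$. Since $\det B_{SS}>0$, this gives the signs of the minors.

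With $\operatorname{adj}C=xy^T$, the four differentials are positive multiples of

$$Z\mapsto(\Delta(t_1)^{-1}y)^TZ\,(\Gamma(t_2)^{-1}x),\qquad t_1,t_2\in\{0,\infty\}.$$

The two vectors $\Delta(t_1)^{-1}y$ are independent, because $\alpha(0)\ne\alpha(\infty)$ and $y$ has no zero component. The same holds for the two vectors $\Gamma(t_2)^{-1}x$. Hence the four differentials are independent.

(iii): By (ii), there are arbitrarily small $Z$ for which $\det B(Z)=0$ and the other three minors are positive. ■

## 4. CRITERIA FOR PRESERVING SUFFICIENCY

A matrix is sufficient of order one, in the terminology of [15], when its diagonal is nonnegative. We treat this condition first. The passage from inequalities to an integral representation follows the pattern of Sparr's proof of Löwner's theorem [14].

**THEOREM 4.1.** *Let $\Lambda$ be rich and $0\notin\Lambda$. The following are equivalent.*

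(i) *$f(A)$ has nonnegative diagonal for every diagonalizable $A\in\mathbf P_0$ with spectrum in $\Lambda$.*

(ii) *$f(A)$ has nonnegative diagonal for every P-matrix $A$ with simple spectrum contained in $\Lambda$.*

(iii) *There are finite nonnegative Borel measures $\mu,\nu$ on $[0,\infty]$ such that, for $z\in\Lambda$,*

$$f(z)=\int\frac{1+t}{z+t}\,d\mu(t)+\int\frac{z(1+t)}{z+t}\,d\nu(t). \tag{4.1}$$

The two terms in (4.1) are the general Stieltjes function and the general complete Bernstein function [13].

*Proof.* (i) ⇒ (ii) is clear.

(iii) ⇒ (i): The matrix $A^{-1}=\lim_{t\downarrow0}(A+tI)^{-1}$ belongs to $\mathbf P_0$. So $(A+tI)^{-1}$ and $A(A+tI)^{-1}=(I+tA^{-1})^{-1}$ are P-matrices for $0<t<\infty$. By continuity, both integrands, evaluated at $A$, have nonnegative diagonal for all $t\in[0,\infty]$.

(ii) ⇒ (iii): Let $\mathcal W$ be the real vector space of finitely supported functions $w$ on $\Lambda$ with $w(\bar\lambda)=\overline{w(\lambda)}$. Put

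$$u_w(t)=\sum_\lambda w(\lambda)\frac{1+t}{\lambda+t},\qquad v_w(t)=\sum_\lambda w(\lambda)\frac{\lambda(1+t)}{\lambda+t},\qquad L(w)=\sum_\lambda w(\lambda)f(\lambda).$$

We claim that $L(w)\ge0$ if $u_w$ and $v_w$ are positive on $[0,\infty]$.

Normalize $w$ so that $u_w(\infty)=\sum w(\lambda)=1$. Let $F$ be the support of $w$, and put

$$p(t)=\prod_{\lambda\in F}(t+\lambda),\qquad q=\frac{p\,u_w}{1+t},\qquad r=\frac{p\,v_w}{1+t}.$$

Then $q$ and $r$ are polynomials of degree $|F|-1$ that are positive on $[0,\infty)$. Moreover $q$ is monic and $tq+r=p$. By Theorem 2.2 and continuity, there are distinct positive $\lambda_1,\dots,\lambda_l\in\Lambda\setminus F$ near $\omega$ such that, with $g=\prod(t+\lambda_j)$, both $gq$ and $gr$ have positive coefficients.

Apply Lemma 3.1 to these two polynomials, with $n=1$, $A=0$, $u=v=1$, and $J=(0,\infty)$. It gives a P-matrix $B$ with

$$\det(B+tI)=gp,\qquad[(B+tI)^{-1}]_{11}=\frac qp=\sum_\lambda\frac{w(\lambda)}{t+\lambda}.$$

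Thus $B$ has simple spectrum contained in $\Lambda$. By (2.1), $L(w)=f(B)_{11}\ge0$, which proves the claim.

The map $w\mapsto(u_w,v_w)$ embeds $\mathcal W$ in the continuous functions on two disjoint copies of $[0,\infty]$. The image contains a strictly positive function: take $w$ to be the indicator of one positive element of $\Lambda$. So, by the claim, $L$ is nonnegative on all nonnegative functions in the image. By the extension theorem of M. Riesz, it extends to a positive functional on all continuous functions. Hence

$$L(w)=\int u_w\,d\mu+\int v_w\,d\nu$$

for some finite nonnegative measures $\mu,\nu$. Letting $w$ be supported on $\{z,\bar z\}$ gives (4.1). ■

Once the $2\times2$ minors are included, very few of these functions survive.

**THEOREM 4.2.** *Let $\Lambda$ be rich. The following are equivalent.*

(i) *$f$ preserves sufficiency.*

(ii) *$f(A)$ is $\mathbf P_0$ of order two for every sufficient $A$ with simple spectrum contained in $\Lambda$.*

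(iii) *$f$ has one of the following forms.*

- (L) *$f(z)=\dfrac{az+b}{cz+d}$, where $a,b,c,d\ge0$ and $cz+d\neq0$ on $\Lambda$.*
- (E) *$0\in\Lambda$, $f(0)=b$, and $f(z)=a$ for $z\ne0$, where $a,b\ge0$.*

*If $0\notin\Lambda$, it is enough to test P-matrices in* (ii). *The functions that preserve column sufficiency, and likewise those that preserve row sufficiency, are those in* (iii) *other than* (E) *with $a=0<b$.*

*Proof.* (iii) ⇒ (i): For (L), use Theorem 3.1. For (E) we have $f(A)=a(I-E_0)+bE_0$. If $ab=0$, use Theorem 3.2. If $ab>0$, then $f(A)$ is the sum of $\min(a,b)I$ and a nonnegative multiple of $E_0$ or $I-E_0$. So it is a P-matrix.

The same argument covers the column and row classes, except when $a=0<b$. In that case take a positive $\lambda\in\Lambda$ and

$$A=\begin{bmatrix}\lambda&0\\ \lambda&0\end{bmatrix},\qquad E_0=\begin{bmatrix}0&0\\-1&1\end{bmatrix}.$$

Here $A$ is column sufficient by Lemma 2.1, and $x=(2,1)^T$ shows that $E_0$ is not. Transposition gives the row case.

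A function that preserves any of the three classes satisfies (ii). It remains to prove (ii) ⇒ (iii), which we do in three steps.

*Step 1: Removing the restriction on the spectrum.* By Theorem 4.1, $f$ has the form (4.1) on $\Lambda\setminus\{0\}$. Let $\hat f$ be the function on $\Omega$ defined by (4.1), and put $\hat f(0)=f(0)$ if $0\in\Lambda$. Define a finite signed measure on $[0,\infty]$ by

$$d\sigma=\frac1{1+t}\,d\mu-\frac t{1+t}\,d\nu .$$

For $z\in\Omega$ we have

$$\hat f(z)=\hat f(1)+\int\frac{(1-z)(1+t)}{z+t}\,d\sigma=\hat f(1)+\int\Bigl[\frac{(1+t)^2}{z+t}-(1+t)\Bigr]d\sigma. \tag{4.2}$$

Substituting $A$ for $z$ defines $\hat f(A)$ for every P-matrix $A$. It depends continuously on $A$.

Let $A$ be a P-matrix with simple spectrum or, if $0\in\Lambda$, a singular $\mathbf P_1$-matrix with simple spectrum. Take $B$ from Theorem 3.3, and let $D(t)$ be the matrix in (3.2). By (2.1), $D(t)=\sum D_\lambda/(t+\lambda)$. By (3.2), $D_0=0$ and $\sum D_\lambda=0$. Hence (4.2) gives

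$$f(B)_{NN}-\hat f(A)=\sum_\lambda\hat f(\lambda)D_\lambda=\int(1+t)^2D(t)\,d\sigma .$$

The norm of this matrix is at most $\varepsilon\|\sigma\|$. Letting $\varepsilon\to0$, we find that $\hat f(A)$ is $\mathbf P_0$ of order two. By Lemma 2.2, this conclusion extends to all P-matrices. If $0\notin\Lambda$, only P-matrices have been tested.

*Step 2: The support of $\sigma$ has at most one point.* Suppose not. Then there are continuous functions $\chi_1,\chi_2\ge0$ on $[0,\infty]$, with disjoint supports, such that $\kappa_i=\int\chi_i\,d\sigma\ne0$. Put

$$\theta=\operatorname{sign}(\kappa_1\kappa_2),\qquad H=\begin{bmatrix}2&1\\ \theta&2\end{bmatrix},\qquad\rho(t)=\frac{(1+t)^2}{(t+2)^2-\theta}.$$

The matrix $H$ is a P-matrix, and $\rho$ is positive and continuous on $[0,\infty]$.

Let $\alpha$ be a quotient of two polynomials of the same degree $m\ge1$, with all coefficients positive. We apply Lemma 3.1 twice, with $J=(-1,\infty)$.

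- First apply it to $H$, with $u=e_1$, $v^T$ the first row of $H$, and $r/q=\alpha-1$. Call the result $B_1$.
- Then apply it to $B_1$, with $u$ the first column of $B_1$, $v=e_1$, and $r/q=1/\alpha-1$. Call the result $B$.

In each application, adding $suv^T$ multiplies one row or one column by $1+s>0$. So $B_1$ and $B$ are P-matrices. With $\Delta(t)=\operatorname{diag}(\alpha(t),1)$, the leading $2\times2$ block of $(B+tI)^{-1}$ is

$$\bigl(\Delta(t)H\Delta(t)^{-1}+tI\bigr)^{-1}=\Delta(t)(H+tI)^{-1}\Delta(t)^{-1}.$$

By (4.2), the leading block of $\hat f(B)$ has the same diagonal as $\hat f(H)$. Its other entries are $-\int\alpha\rho\,d\sigma$ and $-\theta\int\alpha^{-1}\rho\,d\sigma$. So Step 1 gives

$$\theta\int\alpha\rho\,d\sigma\int\alpha^{-1}\rho\,d\sigma\le\hat f(H)_{11}\,\hat f(H)_{22}. \tag{4.3}$$

The Bernstein polynomials of a positive function, in the variable $t/(1+t)$, are quotients of the kind just used. Therefore (4.3) holds for every positive continuous $\alpha$ on $[0,\infty]$. Take

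$$\alpha=\frac{1+K\chi_1/\rho}{1+K\chi_2/\rho}.$$

As $K\to\infty$, the functions $\alpha\rho/K$ and $\alpha^{-1}\rho/K$ tend uniformly to $\chi_1$ and $\chi_2$. So the left side of (4.3) is asymptotic to $K^2|\kappa_1\kappa_2|$, a contradiction.

By (4.2), $\hat f$ now agrees on $\Omega$ with a function $\ell(z)=(az+b)/(cz+d)$, where $c,d\ge0$ and $c+d>0$. Since (4.1) is nonnegative for $z>0$, we have $a,b\ge0$. This finishes the proof if $0\notin\Lambda$.

*Step 3: The value at zero.* Let $0\in\Lambda$. The zero matrix of order one shows that $f(0)\ge0$. If $\ell$ is constant, then $f$ has the form (E). Assume that $\ell$ is not constant. We use

$$C_0=\begin{bmatrix}4&-14&3\\1&1&3\\1&-3&1\end{bmatrix},\qquad\operatorname{adj}C_0=\begin{bmatrix}5\\1\\-2\end{bmatrix}\begin{bmatrix}2&1&-9\end{bmatrix}.$$

This is a singular $\mathbf P_1$-matrix with characteristic polynomial $z(z^2-6z+29)$, and $E_0=\frac1{29}\operatorname{adj}C_0$.

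Suppose first that $d=0$, so that $b>0$. The function equal to $1/z$ off the origin and to $0$ at the origin maps $C_0$ to $\frac1{29}\bigl(6(I-E_0)-C_0\bigr)$. The $(1,1)$ entry of this matrix is $-2/841$. Hence $\hat f(\varepsilon C_0)_{11}\to-\infty$ as $\varepsilon\downarrow0$, contrary to Step 1.

So $d>0$. Suppose that $\gamma:=f(0)-\ell(0)\neq0$. On singular $\mathbf P_0$-matrices with $\operatorname{tr}\operatorname{adj}A>0$ we have the continuous expression

$$\hat f(A)=\ell(A)+\gamma E_0(A),\qquad E_0(A)=\operatorname{adj}A/\operatorname{tr}\operatorname{adj}A .$$

By Step 1, Lemma 2.2, and Lemma 3.2(iii), this matrix is $\mathbf P_0$ of order two when $A$ is any matrix $B(0)$ of Lemma 3.2.

Let $C$ be $\varepsilon C_0$ or $\varepsilon C_0^T$. In both cases $E_0(C)_{12}>0$, whereas $\ell(C)_{21}$ is $\varepsilon\ell'(0)+O(\varepsilon^2)$ in the first case and $-14\varepsilon\ell'(0)+O(\varepsilon^2)$ in the second. Since $\ell'(0)\ne0$, we can fix $C$ so that

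$$\gamma\,E_0(C)_{12}\;\ell(C)_{21}>0 .$$

In (3.3) take $\alpha(t)=(t+K^{-1})/(t+K^{-2})$ and $\beta=1/\alpha$, with $K>1$. Put $t_0=d/c\in(0,\infty]$. By Lemma 3.2(i), or directly from (3.3) when $c=0$, the leading $3\times3$ block of $\hat f(B(0))$ is

$$\Delta(t_0)\,\ell(C)\,\Delta(t_0)^{-1}+\gamma\,\Delta(0)E_0(C)\Delta(0)^{-1}.$$

Let $K\to\infty$. Then $\alpha(0)=K$ and $\alpha(t_0)\to1$. The diagonal of the block does not depend on $K$. Its $(1,2)$ entry is $\gamma KE_0(C)_{12}+O(1)$, and its $(2,1)$ entry tends to $\ell(C)_{21}$. So the leading $2\times2$ minor tends to $-\infty$, a contradiction. Hence $\gamma=0$, and $f$ has the form (L). ■

**COROLLARY 4.1.** *Let $\Lambda$ be rich and $0\notin\Lambda$. Then $f$ preserves $\mathbf P$ if and only if it has the form* (L) *with $a+b>0$.*

*Proof.* Combine Theorems 4.2 and 3.1. ■

**REMARK 4.1.** For a P-matrix $A$, both $A^{1/2}$ and $A+A^{-1}$ have nonnegative diagonal. Either can have a negative $2\times2$ principal minor, even if the eigenvalues of $A$ are required to lie in an arbitrarily short interval about $1$. For singular sufficient $A$, the matrices $E_0$ and $I-E_0$ are sufficient, but $A+E_0$ and the group inverse of $A$ need not be.

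## 5. TESTS OF SMALL ORDER

In this section $\Lambda$ is any subset of $[0,\infty)$ that contains $0$, and $f(0)=0$. Then $\operatorname{rank}f(A)\le\operatorname{rank}A$, and the answer depends on the rank.

**THEOREM 5.1.** *Let $0\in\Lambda\subset[0,\infty)$ and $f(0)=0$. The matrix $f(A)$ is (row, column) sufficient for every diagonalizable (row, column) sufficient $A$ of rank at most two with spectrum in $\Lambda$ if and only if*

$$f(z)\text{ is nondecreasing on }\Lambda\quad\text{and}\quad f(z)/z\text{ is nonincreasing on }\Lambda\setminus\{0\}. \tag{5.1}$$

*Condition* (5.1) *already follows if $f(A)$ has nonnegative diagonal for the sufficient matrices of this kind that have order at most three.*

*Proof.* *Sufficiency:* By (5.1), either $f=0$ or $f>0$ on $\Lambda\setminus\{0\}$. Consider the second case. The matrix $A$ has at most two nonzero eigenvalues, and on these we can write $z/f(z)=cz+d$. Since $z/f(z)$ is nondecreasing and $1/f(z)$ is nonincreasing, we may take $c,d\ge0$. Then $f(A)=A(cA+dI)^{-1}$ if $d>0$, and $f(A)=(I-E_0)/c$ if $d=0$. Apply Theorem 3.1 or Theorem 3.2.

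*Necessity:* Matrices of order one give $f\ge0$. Let $0<\lambda_1<\lambda_2$ belong to $\Lambda$, and put $s_1=\lambda_1+\lambda_2$ and $s_2=\lambda_1\lambda_2$. For small $\delta>0$, put $q=s_2-2\delta$ and choose $s>0$ with $s-\delta^2/(qs)=s_1$. The matrix

$$A=\begin{bmatrix}0&1&1\\-q&0&-\delta/s\\-\delta&s&s_1\end{bmatrix}$$

is singular, and its $2\times2$ principal minors are $q,\delta,\delta$. So it is sufficient by Theorem 2.1(ii), and its eigenvalues are $0,\lambda_1,\lambda_2$.

Write $f(\lambda_j)=a\lambda_j+b$ for $j=1,2$. Then $f(A)=aA+b(I-s_2^{-1}\operatorname{adj}A)$, and hence

$$f(A)_{11}=b(1-\delta/s_2),\qquad f(A)_{33}=as_1+2b\delta/s_2 .$$

Letting $\delta\to0$ gives $a,b\ge0$. These are the inequalities (5.1) for the pair $\lambda_1,\lambda_2$. ■

**THEOREM 5.2.** *Let $0\in\Lambda\subset[0,\infty)$ and $f(0)=0$. The following are equivalent.*

(i) *$f$ preserves (row, column) sufficiency in all orders.*

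(ii) *$f(A)$ is $\mathbf P_0$ of order two for every diagonalizable sufficient $4\times4$ matrix $A$ of rank at most three with spectrum in $\Lambda$.*

(iii) *Either $f=0$, or $f(z)=z/(cz+d)$ for $z\ne0$, where $c,d\ge0$ and $c+d>0$.*

*Proof.* (iii) ⇒ (i) follows from Theorems 3.1 and 3.2, and (i) ⇒ (ii) is clear.

Assume (ii). Bordering smaller matrices with zeros, we obtain (5.1) from Theorem 5.1. So we may assume that $f>0$ on $\Lambda\setminus\{0\}$. It suffices to show that $z/f(z)$ is affine there, since (5.1) then gives the signs of $c$ and $d$.

Let $0<\lambda_1<\lambda_2<\lambda_3$ belong to $\Lambda$. Put $g_j=f(\lambda_j)/\lambda_j$ and

$$p(t)=\prod_j(t+\lambda_j)=t^3+s_1t^2+s_2t+s_3,\qquad\Theta=\sum_j\frac1{g_j\,p'(-\lambda_j)} .$$

The number $\Theta$ is the second divided difference of $z/f(z)$ at the three points. We must prove that $\Theta=0$.

For $\eta,h>0$ consider the quadratic

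$$\varphi(t)=p(t)-(t+\eta)^2(t+h)=(s_1-2\eta-h)t^2+(s_2-\eta^2-2\eta h)t+s_3-\eta^2h .$$

It has positive coefficients and two distinct real roots in each of the following cases.

(a) $\lambda_1<\eta<\lambda_2$ and $h$ is small. Here $s_1>2\eta$, $s_2>\eta^2$, and $\varphi(-\eta)=p(-\eta)<0$.

(b) $\eta$ is small and $h=s_1-3\eta$. Here the leading coefficient is $\eta$, the others are near $s_2$ and $s_3$, and $p(-\eta)>0$.

In either case write $\varphi=\varphi_1\varphi_2$, with coprime linear factors that have positive coefficients. Let $B=B(0)$ be the matrix (3.3) for

$$C=\begin{bmatrix}1&1\\h&h\end{bmatrix},\qquad\alpha=\frac{\varphi_1}{t+\eta},\qquad\beta=\frac{\varphi_2}{t+\eta}.$$

Note that $\alpha_0\beta_0=\varphi(-\eta)=p(-\eta)\ne0$. The matrix $\Delta(t)C\,\Gamma(t)$ has rank one and trace $\alpha\beta+h$. So Lemma 3.2(i) gives

$$\det(B+tI)=t\bigl[(t+\eta)^2(t+h)+\varphi_1\varphi_2\bigr]=t\,p(t). \tag{5.2}$$

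It also shows that the leading $2\times2$ block of $B(B+tI)^{-1}$ is

$$\frac1{p(t)}\begin{bmatrix}\varphi_1(t)\\h(t+\eta)\end{bmatrix}\begin{bmatrix}\varphi_2(t)&t+\eta\end{bmatrix}.$$

We have $B(B+tI)^{-1}=\sum_j\lambda_jE_{\lambda_j}/(t+\lambda_j)$. Taking residues, we find that the leading block of $f(B)$ is

$$\begin{bmatrix}\alpha_0&\alpha_1\\0&h\end{bmatrix}\left(\sum_j\frac{g_j}{p'(-\lambda_j)}\begin{bmatrix}1\\ \eta-\lambda_j\end{bmatrix}\begin{bmatrix}1&\eta-\lambda_j\end{bmatrix}\right)\begin{bmatrix}\beta_0&0\\ \beta_1&1\end{bmatrix}.$$

For $\{i,j,k\}=\{1,2,3\}$ we have $p'(-\lambda_i)p'(-\lambda_j)=-(\lambda_i-\lambda_j)^2p'(-\lambda_k)$. By the Cauchy–Binet formula, the determinant of the block is therefore

$$-h\,p(-\eta)\,g_1g_2g_3\,\Theta. \tag{5.3}$$

To apply (ii), we approximate $B$ by sufficient matrices with exactly the same spectrum. Consider the map that sends $(\varphi_1,\varphi_2,Z)$ to seven numbers: the four minors in Lemma 3.2(ii), and the coefficients of $t^3,t^2,t$ in $\det(B(Z)+tI)$. At the given point with $Z=0$:

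- The differential of the four minors with respect to $Z$ is surjective. Their differential with respect to $(\varphi_1,\varphi_2)$ is zero.
- The differential of the three coefficients with respect to $(\varphi_1,\varphi_2)$ is surjective. This follows from the first equality in (5.2), because $\varphi_1$ and $\varphi_2$ are coprime.

So the map is a submersion at this point. Hence we can make the determinant zero and the other three minors positive, by an arbitrarily small change that keeps the three coefficients fixed. Thus $B$ is a limit of singular $\mathbf P_1$-matrices with eigenvalues $0,\lambda_1,\lambda_2,\lambda_3$.

On all these matrices $f$ acts as one fixed interpolation polynomial. So (ii) implies that (5.3) is nonnegative. Since $p(-\eta)$ has opposite signs in cases (a) and (b), we conclude that $\Theta=0$. ■

**COROLLARY 5.1.** *Let $f:[0,\infty)\to\mathbb R$ be continuous with $f(0)=0$. If $f(A)\in\mathbf P$ for every diagonalizable $4\times4$ P-matrix $A$ with positive eigenvalues, then $f(z)=z/(cz+d)$ with $c\ge0$ and $d>0$.*

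*Proof.* For $A$ as in Theorem 5.2(ii), $f(A)$ is the limit of the P-matrices $f(A+\varepsilon I)$. So (iii) holds. Clearly $f\ne0$, and continuity at zero excludes $d=0$. ■

**EXAMPLE 5.1.** Take $f(z)=\sqrt z$ and the eigenvalues $1,4,9$. With $\eta=2$ and $h=1$ we have $\varphi=(9t+32)(t+1)$ and

$$B=\begin{bmatrix}9&9&-14&9\\1&1&0&1\\1&1&2&1\\1&0&0&2\end{bmatrix}.$$

The leading $2\times2$ block of $B^{1/2}$ is

$$\frac1{60}\begin{bmatrix}172&213\\16&19\end{bmatrix}.$$

Its determinant is $-7/180$, in agreement with (5.3). So the sufficient matrices near $B$ with eigenvalues $0,1,4,9$ have principal square roots outside $\mathbf P_0$.

**REMARK 5.1.** Neither the rank three nor the order four in Theorem 5.2 can be lowered. The square root satisfies (5.1), so it preserves sufficiency in rank at most two. Now let $A$ be a nonsingular sufficient $3\times3$ matrix. The formula

$$A^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(A+tI)^{-1}\,dt,$$

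applied to $A$ and to $A^{-1}$, shows that $A^{1/2}$ and its inverse have positive diagonals. Since $\det A^{1/2}>0$, the matrix $A^{1/2}$ is a P-matrix.

**REMARK 5.2.** Without the assumption $f(0)=0$, no fixed order suffices. Xie [17] shows that, for each $n\ge4$, the function

$$a+\frac z{z+1}+\frac z{z+2}$$

preserves the P-matrices of order $n$ when $a$ is large enough. By continuity it also preserves the $\mathbf P_0$-matrices of order $n$. After $a$ is increased by one, it maps all of them to P-matrices. Yet it has neither of the forms (L) and (E).

We have not determined the preservers in all orders when $\Lambda$ is not rich and Theorem 5.2 does not apply, for instance when $\Lambda$ is a finite set of positive numbers.
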